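# LocalNewton with One Local Step: A Lower Error Floor in Doubly Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In LocalNewton, each of $K$ workers takes $L$ Newton steps on its own $s$ samples between two averaging rounds. The method stops short of the minimum training loss, and it has been observed to stop closer when $L$ is smaller. We determine this error floor for well-specified logistic regression with $d$ sub-Gaussian features. Its order is $(d/s)^2$ for every $L\ge2$, and $(d/s)^2/K$ for $L=1$. Once $s$ is a large constant multiple of $d+\log K$, the method with $L=1$ reaches its floor from zero in $\log_2\log(Ks/d)+O(1)$ rounds, sending one vector per worker per round. When $s$ is proportional to $d$, it therefore attains the centralized statistical rate in $O(\log\log K)$ rounds, whereas the guarantees for GIANT and related methods give $O(\log K)$. From a start of constant accuracy, the same speed and statistical rate hold with only $(1+\epsilon)d$ samples per worker, even if the workers have different feature distributions.

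## 1 Introduction

When latency dominates the cost of distributed training, an algorithm is judged mainly by how often its workers must synchronize. Newton's method needs few iterations, but each one requires a $d\times d$ matrix from every worker. Methods such as GIANT [2] send only vectors, by applying local inverse Hessians to the global gradient. The average of these inverses is not the inverse of the global Hessian, and the mismatch turns quadratic convergence into linear convergence.

LocalNewton, introduced by Gupta et al. [1], also does without the global gradient. Workers run $L$ Newton steps on their own losses, and the master averages the results. The analysis in [1] leaves an error floor of order $1/\sqrt s$ that does not decrease with the number of workers. Its authors therefore use LocalNewton as an initialization: they lower $L$ from 3 to 1 and then switch to GIANT. In their logistic regression experiments, lowering $L$ improves the final solution.

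This observation calls for an explanation. For least squares, one step already solves the local problem, so the output does not depend on $L$. For logistic regression, one step nearly solves it. *How much can be lost by taking a second step?* We show that the answer is a factor of $K$ in the training loss.

**Our contributions.** Write $n=Ks$. The following summary assumes $\log K\le d$; Section 4 gives the precise conditions.

1. *The floor for one local step*: For a well-specified model, the floor is $\Theta(d^2/(s^2K))$. This is below the statistical error $d/n$ by a factor of $d/s$. If the label probabilities deviate from the model by at most $\eta$, the upper bound increases by $O(\eta^2d^2/s^2)$.

2. *The floor for several local steps*: For every $L\ge2$, the floor is $\Theta(d^2/s^2)$. To leading order, the iterates coincide with the one-shot average of the local minimizers, however many rounds are run.

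3. *Quadratic convergence*: With $L=1$ and local backtracking, the floor is reached from zero in $\log_2\log(n/d)+O(1)$ rounds. It suffices that $s\ge Cd$, and the same data are reused in every round.

4. *Small and dissimilar local datasets*: With unit steps, local quadratic convergence to error $O(\sqrt{d/n})$ holds for $s\ge(1+\epsilon)d$. The local Hessians need not be close to each other, and the local losses need not have minimizers.

**Related Work.** With $L=1$ and unit steps, LocalNewton is the basic form of COMRADE [3]. The analysis there gives a linear-quadratic rate and a parameter error floor which, in our normalization, is of order $\sqrt{d/s}$ up to logarithms. Bischoff et al. [4] compare variants of LocalNewton experimentally. The closest statistical result is by Auddy, Peng and Paul [5]. They follow federated averaging with one averaged local Newton step to reduce its bias. For general smooth losses under differential privacy, they obtain a near-optimal rate when $K\ll n^{2/3}$. Our model is narrower, but $K$ may be exponential in $s$, and our bounds on the floor are two-sided.

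Methods that combine a global gradient with local curvature [2, 6, 7, 8] have contraction guarantees of order $d/s$ at best, up to logarithms. The bias of the averaged inverse Hessian can be reduced when the workers sample from a common source. Determinantal averaging [9] does this with a guarantee for $s\gtrsim d^2$, and shrinkage [10] removes the bias asymptotically. One can also transmit the Hessians [11]. Our results need neither a correction nor matrix messages.

One-shot averaging is limited by the bias of the local estimators [12, 13], and the outward bias of logistic maximum likelihood is classical [14]. For well-specified *linear* regression, averaging is unbiased [16], and Su, Xu and Yang [17] showed that federated methods can be statistically accurate without reaching a stationary point. We use the same underlying fact, familiar from estimating equations [18]: weights that ignore the labels preserve unbiasedness. The difficulty here is that the weights depend on the iterate, which depends on every label. Our proofs use a small-ball argument as in [19] and the separation of large coordinates as in [20].

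## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Superscripts index workers. The subscript $t$ counts *communication rounds*. Positive constants $c,C$ may change between occurrences and depend only on the parameters $B$ and $\beta$ introduced below. For a failure parameter $\delta\in(0,1)$, set

$$
D=\lceil d+\log(K/\delta)\rceil,\qquad \tau=\sqrt{D/s},\qquad \theta_m=\frac Dm\log\frac{em}D .
$$

For $m\ge D$ we have $D/m\le\theta_m\le C\sqrt{D/m}$.

**Problem Setup.** The observations $(x_j,y_j)\in\mathbb R^d\times\{0,1\}$, $j\in[n]$, are independent. The training loss is

$$
f(w)=\frac1n\sum_{j=1}^nf_j(w),\qquad f_j(w)=\log(1+e^{x_j^\top w})-y_jx_j^\top w ,
$$

and $\hat w$ denotes its minimizer. Let $\sigma(a)=1/(1+e^{-a})$, and let $w^*$ be the population parameter specified in Assumption 2 below. Put $a_j=x_j^\top w^*$ and write

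$$
y_j=\sigma(a_j)+\mu_j+\varepsilon_j,\qquad \varepsilon_j=y_j-\mathbb E[y_j\mid x_j].
$$

Thus $\mu_j$ is the model error. Given all the features, the $\varepsilon_j$ are independent, centered and bounded by one.

**Data distribution at each worker.** A fixed partition of $[n]$ gives worker $k$ a set $S_k$ of $s$ indices. We write $X$, $X_k$ and $X_J$ for the matrices with rows $x_j^\top$ indexed by $[n]$, $S_k$ and $J$. The local loss $f^k=\frac1s\sum_{j\in S_k}f_j$ has gradient and Hessian

$$
g^k(w)=\frac1s\sum_{j\in S_k}(\sigma(x_j^\top w)-y_j)x_j,\qquad H^k(w)=\frac1s\sum_{j\in S_k}\sigma'(x_j^\top w)x_jx_j^\top .
$$

## 3 Algorithms

### 3.1 LocalNewton

We analyze the algorithm of [1] with the backtracking rule used in its experiments. Fix $\beta\in(0,1/2)$.

> **Algorithm 1: One round of LocalNewton**
>
> 1. Each worker $k$ sets $w=\bar w_t$.
> 2. It repeats the following $L$ times. Compute $p=H^k(w)^{-1}g^k(w)$. Choose the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $f^k(w-\alpha p)\le f^k(w)-\alpha\beta p^\top g^k(w)$. Replace $w$ by $w-\alpha p$.
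> 3. The master averages the $K$ resulting models to obtain $\bar w_{t+1}$.

Denote the local unit step and its average by

$$
N^k(w)=w-H^k(w)^{-1}g^k(w),\qquad T(w)=\frac1K\sum_{k=1}^KN^k(w).
$$

### 3.2 One Local Step versus Several

**Motivating Example (Intercept only).** Let $d=1$ and $x_j=1$, and let $\bar y^k$ be the mean label at worker $k$. Then $N^k(w)=w+(\bar y^k-\sigma(w))/\sigma'(w)$ is affine in $\bar y^k$, so $T$ is exactly Newton's method on $f$. Further local steps approach $\sigma^{-1}(\bar y^k)$. This is nonlinear in $\bar y^k$, and its quadratic term, of order $1/s$, survives averaging.

In general $T$ is not Newton's method on $f$, but it is still affine in the labels. Put $h=w-w^*$, $\Delta_j=x_j^\top h$ and

$$
r_j=\sigma'(a_j+\Delta_j)\Delta_j-\sigma(a_j+\Delta_j)+\sigma(a_j),\qquad\text{so that}\quad |r_j|\le\min(1,|\Delta_j|)\,|\Delta_j| .
$$

Also define

$$
\xi^k=\frac1s\sum_{j\in S_k}\varepsilon_jx_j,\qquad \zeta^k=\frac1s\sum_{j\in S_k}\mu_jx_j,\qquad H_*^k=H^k(w^*),\qquad u^k=(H_*^k)^{-1}\xi^k ,
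$$

and let $\xi,\zeta,H_*,\bar u$ be their averages over $k$. Since $H^k(w)h-g^k(w)=\frac1s\sum_{j\in S_k}r_jx_j+\xi^k+\zeta^k$, we have

$$
T(w)-w^*=\bar u+A(w)+Z(w)+\frac1K\sum_kH^k(w)^{-1}\zeta^k, \tag{1}
$$

where

$$
A(w)=\frac1n\sum_kH^k(w)^{-1}\sum_{j\in S_k}r_jx_j,\qquad Z(w)=\frac1K\sum_k\big(H^k(w)^{-1}-(H_*^k)^{-1}\big)\xi^k .
$$

The term $A(w)$ is a second-order Taylor remainder. For fixed $w$, both $\bar u$ and $Z(w)$ have conditional mean zero.

*Comparison with GIANT*: To first order, a unit GIANT step multiplies the error by $I-\frac1K\sum_k(H^k)^{-1}H$, where $H$ is the global Hessian. No such factor appears in (1), because each local Hessian is paired with its own gradient. The mismatch between the Hessians increases the variance of $\bar u$ instead.

## 4 Convergence Guarantees

**Assumptions.** Fix $B\ge1$ and $\eta\in[0,1]$.

1. For every $j$, unit vector $v$ and $z>0$, we have $\mathbb E\exp((x_j^\top v)^2/B^2)\le2$ and $\mathbb P(|x_j^\top v|\le z)\le Bz$.
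2. We have $\|w^*\|\le B$. For every $j$, $|\mu_j|\le\eta$ almost surely and $\mathbb E[\mu_jx_j]=0$.
3. The observations are identically distributed.

The condition $\mathbb E[\mu_jx_j]=0$ says that $w^*$ minimizes the population loss. The model is well specified when $\eta=0$, and the bound on $\mu_j$ is automatic when $\eta=1$.

Algorithm 1 is invariant under linear changes of variables, so the assumptions need only hold in some coordinate system. In particular, they cover centered Gaussian features with any nonsingular covariance and bounded $\mathbb Ea_j^2$, with or without an intercept.

Our first lemma shows that the local Hessians stay well conditioned after a small fraction of the samples is deleted. It needs only

$$
s\ge\max\{(1+1/B)d,\ \log(K/\delta)\}. \tag{2}
$$

**Lemma 4.1.** *Suppose Assumptions 1–2 and (2) hold, and let $\nu=1/(4B+4)$. With probability at least $1-C\delta$, the following holds for all $k$. We have $\|X_k\|^2\le Cs$. Moreover, for all $R>0$, all $\|w-w^*\|\le R$ and all $J\subset S_k$ with $|J|\le\nu s$,*

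$$
\frac1s\sum_{j\in S_k\setminus J}\sigma'(x_j^\top w)x_jx_j^\top\succeq\kappa_RI ,
$$

*where $\kappa_R>0$ depends only on $B$ and $R$.*

*Proof.* See Appendix A. ∎

The next lemma is the main technical result. It is uniform in $w$, so it applies to iterates computed from the same data.

**Lemma 4.2.** *Suppose Assumptions 1–2 and (2) hold, and $n\ge D$. With probability at least $1-C\delta$, we have $\|\bar u\|\le C\sqrt{D/n}$ and*

$$
\|A(w)\|+\|Z(w)\|\le C\big(\|w-w^*\|^2+\theta_n\big)\qquad\text{for all }\|w-w^*\|\le1 .
$$

*Proof.* See Appendix A. ∎

**Theorem 4.3 ($L=1$ case).** *Suppose Assumptions 1–3 hold and $s\ge CD$. Run Algorithm 1 with $L=1$ from $\bar w_0=0$.*

1. *With probability at least $1-C\delta$, for all $t\ge\log_2\log(n/D)+C$,*

$$
f(\bar w_t)-f(\hat w)\le C\frac{D^2}{s^2}\Big(\frac1K+\eta^2\Big),\qquad \|\bar w_t-w^*\|\le C\Big(\sqrt{\frac Dn}+\eta\frac Ds\Big).
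$$

2. *Suppose also that $\eta=0$, $d\ge2$ and $C\log^2(n/d)\le K\le e^d$, and take $\delta=e^{-d}$. With probability at least $1-Ce^{-c\min(d,K)}$, for all $t\ge\log_2\log(n/d)+C$,*

$$
c\,\frac{d^2}{s^2K}\le f(\bar w_t)-f(\hat w)\le C\,\frac{d^2}{s^2K}.
$$

*Proof.* The full argument is in Appendix B. It has three parts.

1. Backtracking brings the iterates into a region where every worker accepts the unit step.
2. In that region, Lemma 4.2 gives quadratic convergence.
3. For $\eta=0$, the remaining distance to $\hat w$ is essentially $\|\bar u-H_*^{-1}\xi\|$, which has order $d/\sqrt{ns}$. ∎

**Remark 1.** For $\eta=0$, the proof gives $\|\bar w_t-\hat w\|\le C\sqrt{D/s}\,\sqrt{D/n}$. Thus, when $D/s\to0$, the change that a final GIANT phase could make is negligible on the statistical scale $\sqrt{D/n}$.

**Remark 2.** From a start of accuracy $O(\tau)$, such as the one-shot average, the proof needs only $\log_2Q+O(1)$ rounds, where $Q=\log(n/D)/\log(s/D)$. A contraction factor of $D/s$ gives a bound of order $Q$ rounds.

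We now turn to several local steps. Let $\hat w^k$ be the minimizer of $f^k$, and let $\hat w_{\rm av}=\frac1K\sum_k\hat w^k$.

**Theorem 4.4 ($L\ge2$ case).** *Suppose Assumptions 1–3 hold with $\eta=0$ and $\|w^*\|\ge1/B$. Let $s\ge Cd$ and $C\le K\le e^d$, and run Algorithm 1 from $\bar w_0=0$. With probability at least $1-Ce^{-d}$, for all $L\ge2$ and all $t\ge\log_2\log(s/d)+C$,*

$$
c\,\frac{d^2}{s^2}\le f(\bar w_t)-f(\hat w)\le C\,\frac{d^2}{s^2},\qquad \|\bar w_t-\hat w_{\rm av}\|\le C\,\frac{d^2}{s^2}\log\frac sd .
$$

*Proof.* See Appendix C. ∎

**Remark 3.** Here $\|\bar w_t-w^*\|\ge cd/s-C\sqrt{d/n}$. Every $L\ge2$ therefore loses the centralized statistical rate when $K\gg s/d$.

**Remark 4.** Both proofs allow any number of earlier rounds with other values of $L$, with $t$ counted from the last change. They therefore describe the stages of Adaptive LocalNewton [1]. Lowering $L$ from 3 to 2 leaves the floor unchanged to leading order. Lowering it from 2 to 1 divides the floor by a factor of order $K$.

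Our last theorem drops Assumption 3 and the requirement that $s/d$ be large.

**Theorem 4.5 (Small and dissimilar local datasets).** *Suppose Assumptions 1–2 hold with $\eta=0$, that (2) holds, and that $n\ge CD$. With probability at least $1-C\delta$, for every start with $\|\bar w_0-w^*\|\le c$, the iterates $\bar w_{t+1}=T(\bar w_t)$ satisfy*

$$
\|\bar w_t-w^*\|\le2^{-2^t}+C\sqrt{D/n}\qquad\text{for all }t\ge0 .
$$

*A constant number of rounds of gradient descent on $f$, from zero, provides such a start.*

*Proof.* See Appendix C. ∎

**Remark 5.** Any fixed ratio $s/d>1$ is allowed, whereas for $s<d$ the local Newton step is undefined. For Gaussian features and a fixed ratio $s/d<2$, a worker's data are linearly separable with probability tending to one [15]. Its loss then has no minimizer, yet the averaged iteration still converges quadratically to the centralized rate.

## 5 Conclusion

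For well-specified logistic regression, LocalNewton has two error floors: one for $L=1$, and one larger by a factor of $K$ for all $L\ge2$. A single local step is affine in the labels, so its noise averages out across workers. A second step evaluates the Hessian at a point that depends strongly on the worker's own labels, and this restores the bias of local maximum likelihood.

Our results are theoretical and concern the unregularized loss. We have not optimized the constants in $B$, and we bound all late iterates without showing that they converge to a single point. It remains open whether the term $\eta^2d^2/s^2$ is sharp.

## A Auxiliary Lemmas and their Proofs

The standard inequalities (F1)–(F4) are stated in Appendix D. We write $\kappa=\kappa_1$, and use $0<\sigma'\le1/4$ and $|\sigma''|,|\sigma'''|\le1$.

We also use an elementary recursion. Suppose $\omega_{t+1}\le C_0(\omega_t^2+\chi)$ with $C_0\ge1$, and put $\lambda_t=2C_0\omega_t$. Then $\lambda_{t+1}\le\max(\lambda_t^2,4C_0^2\chi)$. If $\lambda_0\le1/2$ and $4C_0^2\chi\le1/2$, induction gives

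$$
\lambda_t\le\max\big(\lambda_0^{2^t},\,4C_0^2\chi\big). \tag{3}
$$

**Proof of Lemma 4.1.** By (F1), $\|X_k\|\le C_1\sqrt s$ with probability at least $1-e^{-s}$. Let $I\subset S_k$ have size at least $(1-2\nu)s$. Condition (2) gives $|I|-d\ge2\nu s$. For a unit vector $v$ and $z\in(0,1)$, Assumption 1 gives

$$
\mathbb Ee^{-(x_j^\top v)^2/z^2}=\int_0^\infty2ye^{-y^2}\,\mathbb P(|x_j^\top v|\le zy)\,dy\le Bz .
$$

By Markov's inequality, $\mathbb P(\|X_Iv\|\le2z\sqrt s)\le e^{4s}(Bz)^{|I|}$.

Take a union bound over the at most $2^s$ sets $I$ and over a $(z/C_1)$-net of the sphere with at most $(3C_1/z)^d$ points. The total probability is at most $(Cz^{2\nu})^s$, which is at most $e^{-s}$ for a small constant $z$. Outside these events, $\|X_Iv\|\ge z\sqrt s$ for all such $I$ and all unit $v$. This holds for all workers except with probability $2Ke^{-s}\le2\delta$.

Now let $\|w-w^*\|\le R$ and $b=C_1(B+R)/\sqrt\nu$. At most $\nu s$ indices in $S_k$ have $|x_j^\top w|>b$. Deleting these together with $J$ proves the claim, with $\kappa_R=z^2\sigma'(b)$. ∎

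From now on we work on the event of Lemma 4.1. In particular, $H^k(w)\preceq CI$ for all $w$, and for all real numbers $b_j$,

$$
\Big\|\frac1s\sum_{j\in S_k}b_jx_j\Big\|^2\le\frac Cs\sum_{j\in S_k}b_j^2 . \tag{4}
$$

For $b\in\mathbb R^m$ with $m\ge D$, the following norm measures how much of $b$ can sit on a few coordinates:

$$
[b]^2=\max_{|J|\ge D}\frac{\sum_{j\in J}b_j^2}{|J|\log(em/|J|)} .
$$

**Lemma A.1.** *Suppose $|J|\le2D$ and $J$ contains the indices of the $D$ largest values of $|b_j|$. Then*

$$
\frac1m\sum_{j\in J}b_j^2\le2\theta_m[b]^2,\qquad \frac1m\sum_{j\notin J}|b_j|^p\le C[b]^p\quad(p=2,4). \tag{5}
$$

*Consequently, for all $b,b'\in\mathbb R^m$ and $p\in\{1,2\}$,*

$$
\frac1m\sum_j\min(1,|b_j|)^p\,(b_j')^2\le C\big([b]^p+\theta_m\big)[b']^2 . \tag{6}
$$

*Proof.* The first bound in (5) follows from the definition. For $i\ge D$, the $i$-th largest value of $b_j^2$ is at most $[b]^2\log(em/i)$. Since $\sum_{i\le m}\log^2(em/i)\le Cm$, the second bound follows.

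For (6), let $J$ consist of the $D$ largest coordinates of each vector. On $J$, bound the minimum by one. Off $J$, bound it by $|b_j|$ and use Cauchy–Schwarz. Then apply (5). ∎

Let $\mathcal N$ be a $(D/n)$-net of the unit ball around $w^*$ that contains $w^*$ and has at most $(3n/D)^d$ points. Define vectors $z(w,v),q(w)\in\mathbb R^n$ by

$$
z_j(w,v)=x_j^\top H^k(w)^{-1}v,\qquad q_j(w)=x_j^\top H^k(w)^{-1}\xi^k\qquad(j\in S_k).
$$

**Lemma A.2.** *Under the hypotheses of Lemma 4.2, with probability at least $1-C\delta$, for all $v\in\mathbb R^d$ and $w\in\mathcal N$,*

$$
[Xv]\le C\|v\|,\qquad [z(w,v)]\le C\|v\|,\qquad [q(w)]\le C .
$$

*If $s\ge D$, then also $[X_kv]\le C\|v\|$ for all $k$ and $v$.*

*Proof.* Fix $w\in\mathcal N$ and $J\subset[n]$ of size $i\ge D$. Put $\ell=C_2\,i\log(en/i)$. There are at most $(en/i)^i$ such sets, and $\log|\mathcal N|\le CD\log(en/D)\le Ci\log(en/i)$. For large $C_2$, failure probabilities $e^{-\ell}$ therefore sum over all $w$ and $J$ to at most $e^{-D}\le\delta/K$. It suffices to bound each sum of squares over $J$ by $C\ell$, uniformly in unit $v$, with failure probability $e^{-\ell}$.

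For $Xv$ this is (F1). The same argument inside each $S_k$, without the net, handles $X_kv$.

Next, $q(w)=P\varepsilon$, where $P$ is block diagonal with blocks $X_kH^k(w)^{-1}X_k^\top/s$. Thus $\|P\|\le C$. Condition on $X$ and apply (F3) to the rows of $P$ in $J$.

For $z(w,v)$, we remove the dependence between $x_j$ and $H^k(w)$. Put $J_k=J\cap S_k$ and

$$
G_k=\frac1s\sum_{j\in S_k\setminus J}\sigma'(x_j^\top w)x_jx_j^\top .
$$

Let $Q_k=G_k^{-1}$ if $G_k\succeq\kappa I$, and $Q_k=0$ otherwise. Condition only on $(x_j)_{j\notin J}$. The vectors $Q_kx_j$, for $j\in J_k$ and $k\in[K]$, are then independent and sub-Gaussian with constant $B/\kappa$. By (F1), except with probability $e^{-\ell}$,

$$
\sum_k\|X_{J_k}Q_kv\|^2\le C\ell\qquad\text{for all unit }v .
$$

Intersect this event with that of Lemma 4.1. If $|J_k|\le\nu s$, then $Q_k=G_k^{-1}$, and

$$
H^k(w)^{-1}v=Q_kv-H^k(w)^{-1}(H^k(w)-G_k)Q_kv .
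$$

By (4), the last term has norm at most $Cs^{-1/2}\|X_{J_k}Q_kv\|$. Hence $\|X_{J_k}H^k(w)^{-1}v\|\le C\|X_{J_k}Q_kv\|$. If $|J_k|>\nu s$, we have directly $\|X_{J_k}H^k(w)^{-1}v\|^2\le Cs\le C|J_k|/\nu$. Summing over $k$ finishes the proof. ∎

**Proof of Lemma 4.2.** We have $\bar u=M\varepsilon$ for a matrix $M$ that has $d$ rows, depends only on $X$, and satisfies $\|M\|^2\le C/n$. So (F3) gives the bound on $\bar u$.

*The term $A$.* By convexity of the squared norm, (4), (6) and Lemma A.2,

$$
\|A(w)\|^2\le\frac Cn\sum_{j=1}^n\min(1,|\Delta_j|)^2\Delta_j^2\le C(\|h\|^2+\theta_n)\|h\|^2 .
$$

Thus $\|A(w)\|\le C(\|h\|^2+\theta_n)$.

*The term $Z$ on the net.* Write $Z(w)=M(w)\varepsilon$, where $M(w)$ depends only on $X$. For a unit vector $v$,

$$
\begin{aligned}
\|M(w)^\top v\|^2&=\frac1{n^2}\sum_k\big\|X_kH^k(w)^{-1}(H_*^k-H^k(w))(H_*^k)^{-1}v\big\|^2\\
&\le\frac C{n^2}\sum_{j=1}^n\min(1,|\Delta_j|)^2z_j(w^*,v)^2\ \le\ \frac Cn(\|h\|^2+\theta_n).
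\end{aligned}
$$

The first inequality uses (4), and the second uses (6) and Lemma A.2. Condition on $X$, apply (F3) with $\ell=Cn\theta_n$, and take a union bound over $\mathcal N$. Except with probability $\delta$, every $w\in\mathcal N$ satisfies

$$
\|Z(w)\|\le C\sqrt{\theta_n(\|h\|^2+\theta_n)}\le C(\|h\|^2+\theta_n).
$$

*The term $Z$ off the net.* Given $w$, choose $w'\in\mathcal N$ with $\|w-w'\|\le D/n$. For one worker, abbreviate $H=H^k(w)$, $H'=H^k(w')$ and

$$
E=H-H'=\frac1s\sum_{j\in S_k}\gamma_jx_jx_j^\top,\qquad |\gamma_j|\le\min(1,|x_j^\top(w-w')|).
$$

We use the identity

$$
H^{-1}-H'^{-1}=-H'^{-1}EH'^{-1}+H'^{-1}EH^{-1}EH'^{-1}.
$$

Multiply by $v^\top$ on the left and by $\xi^k$ on the right, and average over $k$. Put $z=z(w',v)$ and $q=q(w')$. The first term contributes $-\frac1n\sum_j\gamma_jz_jq_j$. By (4) and Cauchy–Schwarz, the second contributes at most $\frac Cn(\sum_j\gamma_j^2z_j^2)^{1/2}(\sum_j\gamma_j^2q_j^2)^{1/2}$ in absolute value. Since $\gamma_j^2\le|\gamma_j|$, inequality (6) with $p=1$ gives

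$$
|v^\top(Z(w)-Z(w'))|\le C\Big(\frac1n\sum_j|\gamma_j|z_j^2\Big)^{1/2}\Big(\frac1n\sum_j|\gamma_j|q_j^2\Big)^{1/2}\le C\theta_n .
$$

Finally, $\|w'-w^*\|^2\le2\|h\|^2+2\theta_n$, so the bound on the net extends to $w$. ∎

The last lemma handles the local problems and the line search.

**Lemma A.3.** *Suppose Assumptions 1–3 hold and $s\ge CD$. With probability at least $1-C\delta$, the following statements hold for all $k$.*

*(a) We have $\|\xi^k\|\le C\tau$, $\|\zeta^k\|\le C\eta\tau$ and $\|H_*^k-H_*\|\le C\tau$.*

*(b) For all $w,w'$, we have $\|H^k(w)-H^k(w')\|\le C(\|w-w'\|+\theta_s)$.*

*(c) The minimizer $\hat w^k$ exists and $\|\hat w^k-w^*\|\le C\tau$. For $\|w-w^*\|\le1$,*

$$
\|N^k(w)-\hat w^k\|\le C\big(\|w-\hat w^k\|+\theta_s\big)\|w-\hat w^k\| .
$$

*(d) We have $\|\hat w-w^*\|\le C\sqrt{D/n}$ and $\|\hat w-w^*-H_*^{-1}(\xi+\zeta)\|\le CD/n$.*

*(e) Run Algorithm 1 from zero, with any positive number of local steps in each round. For all $t\ge t_1:=\lceil\log_2\log(s/D)+C\rceil$, we have $\|\bar w_t-w^*\|\le C\tau$, and every local step in round $t$ has $\alpha=1$.*

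*Proof.* Part (a) follows from (F2) and (F1), the latter applied to the vectors $\sqrt{\sigma'(a_j)}\,x_j$. Part (b) is (6) with $p=1$, $b=X_k(w-w')$ and $b'=X_kv$.

For (c), put $F^k(w)=f^k(w)-f^k(w^*)$. For $\|h\|\le1$ we have $F^k(w)\ge\kappa\|h\|^2/2-C\tau\|h\|$. By convexity, for every $\rho\in[C\tau,1]$,

$$
F^k(w)\ge\kappa\rho\|h\|/4\qquad\text{whenever }\|h\|\ge\rho . \tag{7}
$$

This gives the existence and location of $\hat w^k$. The Newton bound follows from (b) and the identity

$$
N^k(w)-\hat w^k=H^k(w)^{-1}\int_0^1\big[H^k(w)-H^k(\hat w^k+y(w-\hat w^k))\big](w-\hat w^k)\,dy .
$$

The same arguments apply to $f$, with $n$ in place of $s$. The Newton step for $f$ from $w^*$ is $w^*+H_*^{-1}(\xi+\zeta)$, which proves (d).

We prove (e) in two phases.

*Damped phase.* The average $F$ of the $F^k$ also satisfies (7). These functions are $C$-Lipschitz, so $F(0)\le C_3$ for a constant $C_3\ge1$. By (7), their sublevel sets at height $C_3+1$ lie in a ball of constant radius $R$ around $w^*$.

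Since $|f_j(w)-f_j(w^*)|\le|x_j^\top h|$, we can apply (F2) to $F^k(w)-\mathbb EF^k(w)$ at each point of a $\tau R$-net of this ball. The expectation does not depend on $k$. A union bound and Lipschitz continuity give, except with probability $\delta$,

$$
\max_k\sup_{\|h\|\le R}|F^k(w)-F(w)|\le C\sqrt{\theta_s}\le1 .
$$

On the ball, $H^k\succeq\kappa_RI$, and $f^k$ is globally $C$-smooth. Hence backtracking accepts some $\alpha\ge c$. The step decreases $F^k$ by at least $c\|g^k\|^2$, and by strong convexity this is at least a constant multiple of $F^k-\min F^k$. Since $\min F^k\le0$, one step from $w$ ends at a value of at most $(1-c)F^k(w)$. Later steps only decrease the value.

If $F(\bar w_t)\le C_3$, then $F^k(\bar w_t)\le C_3+1$, so all local iterates stay in the ball. Convexity of $F$ then gives

$$
F(\bar w_{t+1})\le(1-c)F(\bar w_t)+C\sqrt{\theta_s}.
$$

For large $s/D$, this preserves the bound $F\le C_3$. Moreover, for any fixed small $\rho$ and sufficiently large $s/D$, it gives $F(\bar w_t)<\kappa\rho^2/4$ after a constant number of rounds. By (7), $\|\bar w_t-w^*\|\le\rho$.

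*Unit-step phase.* If $\|h\|\le\rho$, the Newton direction satisfies $\|p\|\le C(\rho+\tau)$. By (b),

$$
f^k(w-p)\le f^k(w)-\tfrac12p^\top g^k(w)+C(\|p\|+\theta_s)\|p\|^2 .
$$

Since $p^\top g^k(w)\ge\kappa\|p\|^2$ and $\beta<1/2$, the unit step is accepted when $\rho$ and $\tau$ are small.

By (c), $\|N^k(w)-w^*\|\le C_0(\|h\|^2+\tau)$. Take $\rho\le1/(4C_0)$ and $\tau\le\rho/(2C_0)$, so that local iterates remain within distance $\rho$ of $w^*$. Each step takes the scaled error $\lambda=2C_0\|h\|$ to at most $\Gamma(\lambda)=\max(\lambda^2,4C_0^2\tau)$. On $[0,1/2]$, the map $\Gamma$ is nondecreasing and $\Gamma\circ\Gamma\le\Gamma$. The same bound therefore holds for any number of local steps followed by averaging. The induction in (3) now proves (e). ∎

## B Proof of Theorem 4.3

We work on the events of Lemmas 4.2 and A.3. Put $M_k=(H_*^k)^{-1}-H_*^{-1}$ and

$$
V=\bar u-H_*^{-1}\xi=\frac1K\sum_kM_k\xi^k=M\varepsilon ,
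$$

where $M$ has columns $M_kx_j/n$ for $j\in S_k$. Since $\|M_k\|\le C\tau$, we have $\|M\|^2\le C\tau^2/n$. By (F3), except with probability $\delta$,

$$
\|V\|\le C\tau^2/\sqrt K . \tag{8}
$$

For $\|h\|\le1$, Lemma A.3(a),(b) gives $\|H^k(w)^{-1}-H_*^{-1}\|\le C(\|h\|+\tau)$. The last term in (1) thus differs from $H_*^{-1}\zeta$ by at most $C\eta\tau(\|h\|+\tau)\le C(\|h\|^2+\eta\tau^2)$. Combining (1) with Lemma A.3(d), we obtain

$$
\|T(w)-\hat w-V\|\le\|A(w)\|+\|Z(w)\|+C\big(\|h\|^2+\eta\tau^2+D/n\big). \tag{9}
$$

**Proof of part 1.** Put $\chi=\tau^2(K^{-1/2}+\eta)$ and $\omega_t=\|\bar w_t-\hat w\|$. Note that $D/n\le\chi$. For $t\ge t_1$, Lemma A.3 gives

$$
\bar w_{t+1}=T(\bar w_t),\qquad \omega_t\le C\tau,\qquad \|\bar w_t-w^*\|\le\omega_t+C\sqrt{D/n}.
$$

*Case 1: $K\ge\log^2(en/D)$.* Here $\theta_n\le\chi$. By (8), (9) and Lemma 4.2,

$$
\omega_{t+1}\le C_0(\omega_t^2+\chi).
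$$

Apply (3) from time $t_1$. The initial scaled error is at most $C\tau\le(D/s)^{1/4}$. Its $2^i$-th power is at most $D/n$ once $2^i\ge4\log(n/D)/\log(s/D)$. Hence $\omega_t\le C\chi$ for all $t\ge\log_2\log(n/D)+C$.

*Case 2: $K<\log^2(en/D)$.* Since $\log K\le\frac34\sqrt K$, this forces $\sqrt K\le4\log(e/\tau^2)$. It follows that $\tau^3\le\tau\theta_s\le C\chi$. We have

$$
\frac1s\sum_{j\in S_k}r_jx_j=\int_0^1[H^k(w)-H^k(w^*+yh)]\,h\,dy ,
$$

so Lemma A.3(a),(b) gives $\|A(w)\|+\|Z(w)\|\le C(\|h\|+\theta_s)(\|h\|+\tau)$. For $t\ge t_1$, (8) and (9) then yield $\omega_{t+1}\le C\tau\omega_t+C\chi$. Thus $\omega_t\le C\tau^3+C\chi\le C\chi$ for all $t\ge t_1+2$.

In both cases, smoothness gives $f(\bar w_t)-f(\hat w)\le C\chi^2$. Lemma A.3(d) gives the bound on $\|\bar w_t-w^*\|$.

**Proof of part 2.** Now $d\le D\le3d$, so the upper bound follows from part 1. After one more round, (9) and Lemma 4.2 give

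$$
\|\bar w_t-\hat w-V\|\le C\theta_n\le C\,\frac ds\cdot\frac{\log(n/d)}K . \tag{10}
$$

It remains to bound $\|V\|$ from below. Because $\eta=0$, we have $\operatorname{Var}(\varepsilon_j\mid X)=\sigma'(a_j)$. Therefore

$$
\mathbb E[\|V\|^2\mid X]=\frac1{nK}\sum_k\operatorname{tr}(M_kH_*^kM_k)\ge\frac c{nK}\sum_k\|H_*^k-H_*\|_F^2 . \tag{11}
$$

Let $\Sigma=\mathbb EH_*^k$. For a small constant $z$ and any unit $v$, the event that $|x_j^\top v|>z$ and $|a_j|\le1/z$ has probability at least $1/2$. Hence $\Sigma\succeq cI$. The variables $W_k=\|H_*^k-\Sigma\|_F^2$ are independent and identically distributed, and

$$
\mathbb EW_k=\frac{\mathbb E[\sigma'(a_j)^2\|x_j\|^4]-\operatorname{tr}\Sigma^2}s\ge\frac{(\operatorname{tr}\Sigma)^2-\operatorname{tr}\Sigma^2}s\ge\frac{c\,d(d-1)}s .
$$

Integrating the tail bound in (F1) gives $\mathbb EW_k^2\le d^2\,\mathbb E\|H_*^k-\Sigma\|^4\le Cd^4/s^2$. By the Paley–Zygmund inequality, $\mathbb P(W_k\ge cd^2/s)\ge c$. A Chernoff bound then gives $\frac1K\sum_kW_k\ge cd^2/s$, except with probability $e^{-cK}$.

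By (F1), $\|H_*-\Sigma\|_F^2\le Cd^2/n$, except with probability $2e^{-d}$. For $K\ge C$, it follows that

$$
\frac1K\sum_k\|H_*^k-H_*\|_F^2=\frac1K\sum_kW_k-\|H_*-\Sigma\|_F^2\ge\frac{cd^2}s .
$$

So the conditional mean in (11) is at least $cd^2/(ns)$, while $M$ has $d$ rows and $\|M\|^2\le Cd/(ns)$. By (F4), except with probability $2e^{-cd}$,

$$
\|V\|\ge\frac{cd}{s\sqrt K}.
$$

For $K\ge C\log^2(n/d)$, this is at least twice the right side of (10). Strong convexity of $f$ on the unit ball around $w^*$ completes the proof. ∎

## C Proofs of Theorems 4.4 and 4.5

**Proof of Theorem 4.4.** Take $\delta=e^{-d}$, so that $d\le D\le3d$. We work on the events of Lemma A.3 and (8).

*Two steps reach the local minimizer.* For $t\ge t_1$, each worker starts within $C\tau$ of $\hat w^k$ and takes unit steps. By Lemma A.3(c), its distance to $\hat w^k$ is at most $C\tau^2$ after one step and at most $C\tau^2\theta_s$ after two. Further steps do not increase it. Hence, for all $L\ge2$,

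$$
\|\bar w_{t+1}-\hat w_{\rm av}\|\le C\tau^2\theta_s . \tag{12}
$$

This is the second claim of the theorem.

*The upper bound.* Put $b^k=\hat w^k-w^*-u^k$, and let $\bar b$ be the average of the $b^k$. Since $N^k(w^*)=w^*+u^k$, Lemma A.3(c) gives $\|b^k\|\le C\tau^2$. By (8), (12) and Lemma A.3(d),

$$
\|\bar w_{t+1}-\hat w-\bar b\|\le C\tau^2\big(\theta_s+K^{-1/2}\big). \tag{13}
$$

Smoothness now gives the upper bound on the loss.

*The local biases do not cancel.* Fix $k$, and put $h=\hat w^k-w^*$, $\Delta_j=x_j^\top h$ and

$$
\tilde r_j=\sigma(a_j+\Delta_j)-\sigma(a_j)-\sigma'(a_j)\Delta_j .
$$

The equation $g^k(\hat w^k)=0$ reads $H_*^kb^k=-\frac1s\sum_{j\in S_k}\tilde r_jx_j$. Thus

$$
(w^*)^\top H_*^kb^k=-\frac1s\sum_{j\in S_k}a_j\tilde r_j .
$$

The function $\phi(a)=-a\sigma''(a)=a\tanh(a/2)\,\sigma'(a)$ is bounded and continuous, and it is positive for $a\ne0$. Taylor's theorem and the bound $|\tilde r_j|\le|\Delta_j|$ give

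$$
\big|a_j\tilde r_j+\tfrac12\phi(a_j)\Delta_j^2\big|\le\min\big\{|a_j||\Delta_j|^3,\ |a_j||\Delta_j|+C\Delta_j^2\big\}.
$$

Let $J\subset S_k$ consist of the indices of the $D$ largest $|a_j|$ and the $D$ largest $|\Delta_j|$. Use the second bound on $J$ and the first bound off $J$. By Lemma A.2, $[X_kw^*]\le C$ and $[X_kh]\le C\tau$. Hence (5) and Hölder's inequality bound the average of these errors by $C(\tau\theta_s+\tau^3)\le C\tau\theta_s$. We obtain

$$
(w^*)^\top H_*^kb^k\ge\tfrac12h^\top\Phi^kh-C\tau\theta_s,\qquad \Phi^k=\frac1s\sum_{j\in S_k}\phi(a_j)x_jx_j^\top .
$$

Recall that $\|w^*\|\ge1/B$. For a small constant $z$ and any unit $v$, the event that $z<|a_j|\le1/z$ and $|x_j^\top v|>z$ has probability at least $1/2$. So $\mathbb E\Phi^k\succeq cI$. By (F1), $\Phi^k\succeq cI$ for all $k$, except with probability $2\delta$.

Smoothness gives $\|h\|\ge c\|g^k(w^*)\|=c\|\xi^k\|$. Replacing $H_*^k$ by $H_*$ in the last display costs at most $C\tau^3$. Averaging over $k$ therefore gives

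$$
(w^*)^\top H_*\bar b\ge\frac cK\sum_k\|\xi^k\|^2-C\tau\theta_s .
$$

The stacked vector $(\xi^k)_k\in\mathbb R^{Kd}$ equals $M'\varepsilon$ for a block diagonal matrix with $\|M'\|^2\le C/s$. Its conditional second moment is $\sum_k\operatorname{tr}(H_*^k)/s\ge\kappa Kd/s$. By (F4), $\frac1K\sum_k\|\xi^k\|^2\ge cd/s$, except with probability $2e^{-cKd}\le2e^{-d}$.

Since $\tau\theta_s=\tau^3\log(e/\tau^2)$, we conclude that $\|\bar b\|\ge cd/s$ when $s/d$ is large. For large $K$ and $s/d$, this is at least twice the right side of (13). Strong convexity gives the lower bound on the loss. ∎

**Proof of Theorem 4.5.** Since $\eta=0$, the last term in (1) vanishes. Lemma 4.2 gives, for all $\|w-w^*\|\le1$,

$$
\|T(w)-w^*\|\le C_0\big(\|w-w^*\|^2+\sqrt{D/n}\big).
$$

Take $\|\bar w_0-w^*\|\le1/(4C_0)$ and $n\ge64C_0^4D$. The induction in (3), with $\chi=\sqrt{D/n}$, keeps the iterates in the unit ball and proves the stated bound.

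For the initialization, (F2) gives $\|\nabla f(w^*)\|\le C\sqrt{D/n}$, except with probability $\delta$. The argument for (7), which does not use Assumption 3, then gives $\|\hat w-w^*\|\le C\sqrt{D/n}$. The function $f$ is convex and $C$-smooth, so gradient descent with step $1/C$ never increases the distance to $\hat w$. Started from zero, it stays in a ball of constant radius, where $f$ is $c$-strongly convex by Lemma 4.1. It therefore contracts by a constant factor per round. For $n\ge CD$, it reaches the required neighborhood of $w^*$ in a constant number of rounds. ∎

## D Concentration Inequalities

Call a random vector $z$ *sub-Gaussian with constant $b$* if $\mathbb E\exp((z^\top v)^2/b^2)\le2$ for all unit $v$. Let $\ell\ge0$. In (F3) and (F4), $M$ is a fixed matrix with $p$ rows, and $\varepsilon$ has independent centered entries bounded by one.

**(F1)** Let $z_1,\dots,z_m\in\mathbb R^d$ be independent and sub-Gaussian with constant $b$. With probability at least $1-e^{-\ell}$,

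$$
\Big\|\sum_jz_jz_j^\top\Big\|\le Cb^2(m+d+\ell).
$$

If they are also identically distributed, then with probability at least $1-2e^{-\ell}$,

$$
\Big\|\frac1m\sum_jz_jz_j^\top-\mathbb Ez_1z_1^\top\Big\|\le Cb^2\Big(\sqrt{\frac{d+\ell}m}+\frac{d+\ell}m\Big).
$$

The first bound is the exponential Markov inequality on a $\frac12$-net of the sphere. The second is [21, Remark 5.40].

**(F2)** The mean of $m$ independent centered vectors in $\mathbb R^p$, each sub-Gaussian with constant $b$, has norm at most $Cb\sqrt{(p+\ell)/m}$ with probability at least $1-e^{-\ell}$.

**(F3)** With probability at least $1-e^{-\ell}$, we have $\|M\varepsilon\|\le C\|M\|\sqrt{p+\ell}$.

Both (F2) and (F3) follow from Hoeffding's inequality [21, Proposition 5.10] on a $\frac12$-net.

**(F4)** Suppose $\|M\|^2\le\lambda$ and $\mathbb E\|M\varepsilon\|^2\ge c_0p\lambda$. Then $\|M\varepsilon\|^2\ge c_0p\lambda/2$ with probability at least $1-2e^{-c'p}$, where $c'>0$ depends only on $c_0$. This is the Hanson–Wright inequality [22, Theorem 1.1] applied to $M^\top M$, whose squared Frobenius norm is at most $p\lambda^2$.
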